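# Beyond Composition: Near-Tight Privacy Bounds for RLSVI with Bounded Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized least-squares value iteration (RLSVI) explores by adding Gaussian noise to its value estimates, and this noise also hides its users' data. Over $K$ episodes at noise level $\beta$, composition bounds the privacy loss for rewards by order $K/\beta$. It therefore certifies constant privacy only when regret is linear. We determine the worst-case privacy loss of unmodified tabular RLSVI up to polylogarithmic factors, for any fixed $S\ge3$ states, $A\ge2$ actions and horizon $H\ge3$. The loss is $K/\beta^2+\sqrt K/\beta$ when a user's rewards are private, and $K/\beta$ when the whole trajectory is private. Hence the loss is nearly linear in $K$ at the standard noise level. With more noise, RLSVI attains constant reward privacy and regret $\tilde O(K^{3/4})$, and no noise level gives a smaller exponent. Constant trajectory privacy forces nearly linear regret. Both the upper and the lower bounds rest on the asymmetry between promoting and suppressing an action under bounded rewards.

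## 1 Introduction

Reinforcement learning systems often learn from people, so the actions shown to later users can reveal the data of earlier ones. RLSVI (Osband et al., 2016; Russo, 2019) seems to come with its own protection. In every episode it perturbs the value of each state–action pair by fresh Gaussian noise of variance $\beta/(N+1)$, where $N$ counts past visits.

Lu et al. (2026) proved that this noise makes RLSVI jointly differentially private, with a loss that grows linearly in the number of episodes. To our knowledge, it has remained open whether that growth is real, and whether any noise level gives both constant privacy and sublinear regret. Composition cannot decide either question. It charges a record in every episode as though its noisy estimate were published, whereas users see only actions.

We approach the problem through an idea from data poisoning. Zeng et al. (2026) show that promoting and suppressing a bandit arm obey different laws when rewards are bounded. Records that promote an arm are diluted as the arm is played. Records on a suppressed arm escape dilution, but suppression requires enough samples to overcome the learner's exploration. A private record can be viewed as a one-record attack, and its influence can last only if it escapes dilution. We therefore ask:

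*How small can the count behind a record remain while the record keeps affecting decisions?*

The answer is about $\beta$. Below that count, bounded rewards cannot suppress an action, even if users choose where to go after seeing the learner's earlier actions. At that count, an action can be suppressed and then promoted through a downstream state, without being visited again. Its records then leak in every remaining episode.

**Table 1: Privacy loss of RLSVI.** Polylogarithmic factors are omitted, and $S,A,H$ are fixed.

| Analysis | Noise level | Privacy loss | Matching lower bound |
|---|---|---|---|
| Lu et al. (2026) | standard | $K$ | ✗ |
| Composition, rewards (Sec. 3) | $\beta$ | $K/\beta$ | ✗ |
| This paper, rewards | $\beta$ | $K/\beta^2+\sqrt K/\beta$ | ✓ |
| This paper, trajectories | $\beta$ | $K/\beta$ | ✓ |

### 1.1 Our Contributions

- We prove *upper bounds* that hold for every sequence of users. The term linear in $K$ improves on composition by a factor of $\beta$, up to logarithms.
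- We prove *matching lower bounds* using three steps and two types of users. In particular, nearly linear loss is unavoidable at the standard noise level.
- We determine the *privacy–regret trade-off* of RLSVI. At constant privacy, its best worst-case regret is $\tilde\Theta(K^{3/4})$ for rewards and nearly linear for trajectories.

### 1.2 Related Work

**Privacy of Randomized Exploration.** For Gaussian Thompson sampling in bandits, Tossou and Dimitrakakis (2018) report a polylogarithmic privacy loss. Ou et al. (2024) analyze it by composition and strengthen the guarantee by inflating the variance and forcing initial pulls. Hu et al. (2025) limit resampling. Lu et al. (2026), the closest work, treat RLSVI. We show that RLSVI gets the benefit of about $\beta$ forced pulls without making them, and that polylogarithmic loss at the standard noise level is impossible once $H\ge3$.

**Private Reinforcement Learning.** Algorithms with explicit privacy mechanisms achieve $\tilde O(\sqrt K)$ regret (Vietri et al., 2020; Qiao and Wang, 2023). We do not improve those rates. Our results show that the exploration noise of RLSVI cannot replace such mechanisms.

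**Attacks and Tools.** Attacks that suppress arms go back to Jun et al. (2018). We take from Zeng et al. (2026) the contrast between diluted promotion and count-limited suppression; their paper considers neither privacy nor multi-step problems. Our composition lemma follows the martingale argument of Dwork et al. (2010) and Whitehouse et al. (2023). Our regret upper bound follows Abeille and Lazaric (2017) and Russo (2019).

## 2 Episodic Learning Setup

There are $H$ steps, $S$ states per step and $A\ge2$ actions. States at different steps are regarded as distinct, so there are $D\triangleq SAH$ pairs $y=(s,a)$. Each of the $K$ episodes serves one user. As in Vietri et al. (2020), a user consists of an initial state and a rule mapping each action sequence $(a_1,\dots,a_h)$ to a reward in $[0,1]$ and, for $h<H$, a next state.

At the start of an episode, let $N_y$ be the number of past visits to $y$, and set
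$$n_y\triangleq N_y+1,\qquad n_s\triangleq\sum_a n_{s,a}.$$
Let $\hat r_y$ and $\hat P_y$ be the empirical mean reward and next-state distribution. Both are zero if $N_y=0$, and $\hat P_y=0$ at step $H$. Every transition into a state $u$ is a visit to $u$, so
$$\hat P_y(u)\le n_u/n_y. \tag{1}$$

**RLSVI Specialization.** We use the tabular form analyzed by Russo (2019). In episode $k$, the learner draws $\xi\sim\mathcal N(0,I_D)$ and computes, backward from step $H$,
$$\mu_y=\hat r_y+\hat P_yV,\qquad \sigma_y=\sqrt{\beta_k/n_y},\qquad Q(y)=\mu_y+\sigma_y\xi_y,\qquad V(s)=\max_aQ(s,a).$$
It then acts greedily. The map $\xi\mapsto Q$ is a bijection of $\mathbb R^D$. The *standard* schedule is $\beta_k=\frac12SH^3\log(2HSAk)$.

## 3 Privacy Model

**Definition 3.1 (Neighbors).** Two user sequences are *trajectory neighbors* if they differ in one user. They are *reward neighbors* if, in addition, the two versions of that user differ only in their rewards.

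**Definition 3.2 (Joint Privacy Loss).** The learner is $(\varepsilon,\delta)$-*jointly private* if
$$\mathbb P(E)\le e^\varepsilon\,\mathbb P'(E)+\delta$$
whenever $\mathbb P,\mathbb P'$ are the laws of its runs on neighboring sequences and $E$ depends only on the actions shown to the unchanged users. We write $\varepsilon_{\rm rew}$ and $\varepsilon_{\rm traj}$ for the smallest such $\varepsilon$ under the two neighbor relations.

Clearly $\varepsilon_{\rm rew}\le\varepsilon_{\rm traj}$. Suppose $\beta_k\ge\beta$. Changing one user's rewards moves at most $H$ empirical means, each by at most $2/n_y$. Composing $K$ Gaussian mechanisms therefore gives the baseline
$$\varepsilon_{\rm rew}=O\Big(HK/\beta+\sqrt{HK\log(1/\delta)/\beta}\Big).$$
For trajectories, composition over the full tables $Q$ gives a loss linear in $K$ for every $\beta$, because one visit can halve a variance.

## 4 Privacy Guarantees

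### 4.1 Bounds for RLSVI

**Assumption 4.1.** The parameters $S,A,H$ are fixed. For some $\beta\in[1,K]$, the deterministic schedule satisfies $\beta\le\beta_k\le\bar\beta\triangleq\beta\log(eK)$.

This covers constant schedules and the standard one. Let $\ell\triangleq\log(eK/\delta)$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors $C\ell^C$, where $C$ depends only on $S,A,H$.

**Theorem 4.2.** Under Assumption 4.1, for every $\delta\in(0,1)$,
$$\varepsilon_{\rm rew}=\tilde O\left(\frac K{\beta^2}+\frac{\sqrt K}\beta\right),\qquad \varepsilon_{\rm traj}=\tilde O\left(\frac K\beta\right).$$

*Proof Sketch.* Lemma 4.5 below shows that an action with far fewer than $\beta$ visits holds a substantial share of its state's visits. With (1), this shows that a changed reward shifts the mean at a pair $y$ by $\tilde O(1/n_y)$ as it propagates backward through such actions. We absorb the shift into the noise as soon as it reaches either a pair with about $\beta$ visits or more, or a state the current user visits. The first case costs $\tilde O(1/\beta^2)$ per episode. The costs of the second form a harmonic sum. ∎

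**Theorem 4.3.** Under Assumption 4.1, let $S,H\ge3$, $\beta\le K/\log^4K$ and $0<\delta\le1/K$. For all sufficiently large $K$,
$$\varepsilon_{\rm rew}=\tilde\Omega\left(\frac K{\beta^2}+\frac{\sqrt K}\beta\right),\qquad \varepsilon_{\rm traj}=\tilde\Omega\left(\frac K\beta\right).$$

*Proof Sketch.* Early users visit a state $\Omega(K)$ times while suppressing one of its actions, whose count stays at $\tilde O(\beta)$. Later users avoid that state but raise the reward of the action's successor. The action is thus promoted while its own records remain undiluted. Its noisy value then decides the first action of $\Omega(K)$ episodes. ∎

**Corollary 4.4.** For $S,H\ge3$, $\delta=1/K$ and the standard schedule, both losses are $\tilde\Theta(K)$.

The main step of the upper bound is the following limit on suppression.

**Lemma 4.5.** Under Assumption 4.1, for every user sequence, with probability at least $1-\delta/4$,
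$$n_{s,a}=\tilde\Omega(\min\{n_s,\beta\})$$
simultaneously for all pairs and all episodes.

The difficulty is selection. A user might enter $s$ only when earlier actions indicate that the noise is unfavorable to $a$. We show that, except for policies of negligible total probability, conditioning on the entire sampled policy cannot make the noise at rarely visited states large.

**Remark 4.6.** At a count near $\beta$, the noise has constant size. One reward moves the value by about $1/\beta$. One transition into a new state moves it by about $1/\sqrt\beta$, because that state's noisy value has mean of order $\sqrt\beta$. Squaring these shifts and summing over $K$ episodes gives the two rates.

Theorem 4.2 and Lemma 4.5 are proved in Appendix A.1, and Theorem 4.3 in Appendix A.2. Corollary 4.4 is their special case $\beta=\beta_1$.

**Comparison to Lu et al. (2026).** By Corollary 4.4, their linear dependence on $K$ can be improved only by logarithmic factors at the standard noise level. At higher levels composition is loose. It needs $\beta$ of order $K$ for constant reward privacy, whereas $\tilde O(\sqrt K)$ suffices.

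### 4.2 Extension to the Privacy–Regret Trade-off

To measure regret, suppose users are drawn independently from a Markov decision process (MDP) with a fixed initial state $s_1$. The regret is $\mathbb E\sum_k(V^\star(s_1)-V^{\pi_k}(s_1))$, where $\pi_k$ is the policy of episode $k$. Privacy is still required for all user sequences.

**Theorem 4.7.** Fix $S,H\ge3$, $A\ge2$ and $\varepsilon>0$. Let $K$ be large and $\delta=1/K$, and consider constant schedules $\beta_k=\beta\ge1$.

1. For some $\beta=\tilde O(\sqrt K)$, RLSVI has $\varepsilon_{\rm rew}\le\varepsilon$ and regret $\tilde O(K^{3/4})$ on every MDP.
2. If $\varepsilon_{\rm rew}\le\varepsilon$, its regret is $\tilde\Omega(K^{3/4})$ on some MDP.
3. If $\varepsilon_{\rm traj}\le\varepsilon$, its regret is $\tilde\Omega(K)$ on some MDP.

The proof is in Appendix A.3.

## 5 Concluding Remarks

The worst-case privacy of RLSVI is set by the count at which an action can be suppressed. This fixes the exponents of $K$ and $\beta$ under both neighbor relations and gives the regret exponent $3/4$ at constant reward privacy.

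We do not determine the dependence on $S,A,H$. In our upper bound, the power of the logarithm grows polynomially in $S,A$ and exponentially in $H$, so composition may be numerically better at practical sizes. Our lower bound needs $H\ge3$ and leaves $H=2$ open. It also uses a population that changes once over time. Differential privacy must cover such inputs, but stationary populations may leak less.

## A Proofs for RLSVI

Throughout, $c,C>0$ depend only on $S,A,H$ and may change between lines. We write $X\lesssim Y$ for $X=\tilde O(Y)$. The standard normal density and distribution function are $\phi$ and $\Phi$.

### A.1 Upper Bound Proof

Set
$$\gamma=\frac{\delta}{16D^3K^2},\qquad \zeta=\gamma^{H+1},\qquad Z=3\sqrt D+\sqrt{2\log(1/\zeta)}.$$
Gaussian concentration gives $\Pr(\|\xi\|_2>Z-\sqrt{2D})\le\zeta$. Starting from $B_{H+1}=0$, define
$$U_h=1+Z+\sqrt S\,B_{h+1},\qquad \Gamma_h=A(U_h+C_1Z\ell)^2,\qquad B_h=U_h\sqrt{\Gamma_h},$$
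where the constant $C_1$ is chosen in the proof of Lemma 4.5. Let $\Gamma=\Gamma_1$, $B=B_1$ and $G=\Gamma(SBZ)^2$. These quantities are all $\tilde O(1)$, and $\Gamma_h\le\Gamma$, $B_h\le B$.

For $0<b\le\beta$, call the counts *$b$-balanced* if every pair $y$ at a state $s$ of step $h$ satisfies
$$n_y\ge\min\{n_s/\Gamma_h,\ b\}.$$
Write $\tau_b(n)=\sqrt{\beta_k/\min\{n,b\}}\ge1$. By (1), $\min\{n_u,b\}\ge\hat P_y(u)\min\{n_y,b\}$. Hence
$$\sum_u\hat P_y(u)\,\tau_b(n_u)\le\tau_b(n_y)\sum_u\sqrt{\hat P_y(u)}\le\sqrt S\,\tau_b(n_y). \tag{2}$$

**Lemma A.1.** If the counts are $b$-balanced and $\|\xi\|_\infty\le Z$, then at step $h$,
$$|Q(y)|\le U_h\tau_b(n_y),\qquad |V(s)|\le B_h\tau_b(n_s).$$

*Proof.* Use backward induction. The first bound follows from $|\hat r_y|\le1$, $\sigma_y\le\tau_b(n_y)$ and (2). Balance gives $\tau_b(n_y)\le\sqrt{\Gamma_h}\,\tau_b(n_s)$, which yields the second. ∎

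**Lemma A.2.** Suppose the counts are $b$-balanced. Let $x,y$ be pairs at a state $s$ of step $h$ with
$$n_s\le b/G^{SH+1},\qquad n_y\ge U_h^2\,n_x.$$
For every user, the probabilities $p_x,p_y$ of visiting these pairs in the current episode satisfy
$$p_y\le\zeta+CZ\sqrt{n_y/n_x}\;p_x,$$
where $C$ does not depend on $C_1$.

*Proof.* **Separating the counts.** There are $SH$ states, so one of the intervals $(b/G^{j+1},b/G^j]$, $0\le j\le SH$, contains no state count. Write it as $(m,Gm]$. Call a state $u$ *light* if $n_u\le m$ and *heavy* if $n_u>Gm$. The state $s$ is light. When $\|\xi\|_\infty\le Z$, Lemma A.1 gives
$$|V(u)|\le B\sqrt{\beta_k/n_u}\quad(u\text{ light}),\qquad |V(u)|\le\sqrt{\beta_k/m}\quad(u\text{ heavy}). \tag{3}$$

**Conditioning on the policy.** For a deterministic policy $\pi$, let $\mathcal C_\pi$ be the set of $\xi$ for which $\pi$ is greedy at every state. By backward induction, this holds exactly when $\pi$ is greedy for its own action values in the perturbed model. Those values are affine in $\xi$, so $\mathcal C_\pi$ is a convex polyhedron. Let $\xi^*$ be its point of minimum norm. Policies with $\|\xi^*\|_2>Z-\sqrt{2D}$ have total probability at most $\zeta$. Fix any other policy.

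Take the table $Q$ produced by $\xi^*$ and replace its entries at light states by zero. The policy $\pi$ is still greedy, so the new table comes from some $\xi^\circ\in\mathcal C_\pi$.

For a pair $y'$ at a light state, we have $\sigma_{y'}\ge\sqrt{\beta_k/m}\ge1$. Bounded rewards and (3) then give $|\xi^\circ_{y'}|\le2$.

For a pair $y'$ at a heavy state, balance gives $n_{y'}\ge Gm/\Gamma$. By (1) and (3),
$$|\xi^\circ_{y'}-\xi^*_{y'}|\le\frac1{\sigma_{y'}}\sum_{u\text{ light}}\frac{n_u}{n_{y'}}B\sqrt{\frac{\beta_k}{n_u}}\le SB\sqrt{\frac\Gamma G}=\frac1Z,$$
so $(\xi^\circ_{y'})^2\le(\xi^*_{y'})^2+3$. Since $\|\xi^*\|_2\le\|\xi^\circ\|_2$, the coordinates of $\xi^*$ at light states have squared norm at most $4D$.

Now condition on $\xi\in\mathcal C_\pi$ and use polar coordinates centered at $\xi^*$. In a direction $\omega$, the radius $\rho$ has density proportional to
$$\rho^{D-1}e^{-\rho^2/2}\cdot e^{-\rho\langle\xi^*,\omega\rangle}\,\mathbf 1\{\xi^*+\rho\omega\in\mathcal C_\pi\}.$$
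The factor after the dot is nonincreasing in $\rho$, by convexity and the minimality of $\xi^*$. Hence $\mathbb E\rho^2\le D$, and $\rho\le\sqrt{2D}$ with conditional probability at least $1/2$.

Call $\xi$ *calm* if $\|\xi\|_\infty\le Z$ and its coordinates at light states are at most $4\sqrt D$ in absolute value. The policy determines whether $y$ is visited. Summing over policies therefore gives
$$\Pr(y\text{ is visited and }\xi\text{ is calm})\ge(p_y-\zeta)/2. \tag{4}$$

**Values under calm noise.** For calm $\xi$, we claim $V(u)\ge-C\tau_m(n_u)$ for all $u$. For heavy $u$ this follows from (3). For light $u$, its most visited pair $y'$ has $n_{y'}\ge n_u/A$. Backward induction and (2) give
$$V(u)\ge Q(y')\ge-(4\sqrt D+C\sqrt S)\sqrt A\,\tau_m(n_u),$$
which proves the claim. Applying (2) once more gives $\mu_x\ge-C\sigma_x$. If also $y$ is greedy at $s$, Lemma A.1 gives $V(s)=Q(y)\le U_h\sigma_y\le\sigma_x$.

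For pairs $y'$ at $s$, put $z_{y'}=(V(s)-\mu_{y'})/\sigma_{y'}$. We have shown that the event in (4) is contained in
$$F=\{s\text{ is reached},\ z_x\le C+1,\ z_y\ge-Z\}.$$

**Comparing the two actions.** Condition on $V(s)$ and on the noise at all other states. This determines $F$, because earlier decisions depend on the noise at $s$ only through $V(s)$. Given the maximum of independent Gaussians, the probability that $y'$ attains it is proportional to
$$\frac{\phi(z_{y'})}{\sigma_{y'}\Phi(z_{y'})}.$$
The function $\phi/\Phi$ is decreasing and is at most $Z+1$ at $-Z$. On $F$, the weight of $x$ is thus at least $c/\sigma_x$, and that of $y$ is at most $(Z+1)/\sigma_y$. Therefore
$$\Pr(F,\ y\text{ greedy})\le CZ\frac{\sigma_x}{\sigma_y}\Pr(F,\ x\text{ greedy})\le CZ\sqrt{n_y/n_x}\;p_x.$$
Together with (4), this proves the lemma. ∎

**Proof of Lemma 4.5.** Let $b_j=\beta/G^{(SH+2)j}$ and $b_*=b_{D+1}=\tilde\Omega(\beta)$. We show that the counts are always $b_*$-balanced, with probability at least $1-\delta/4$.

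For adapted $X_k\in[0,1]$ with conditional means $\bar X_k$, both $\exp\sum(X_k-2\bar X_k)$ and $\exp\sum(\bar X_k/2-X_k)$ are supermartingales. By Ville's inequality, with probability at least $1-\zeta$ each, all partial sums satisfy
$$\sum X_k\le2\sum\bar X_k+\log\tfrac1\zeta,\qquad \sum\bar X_k\le2\sum X_k+2\log\tfrac1\zeta.$$

Fix $j\le D$ and two pairs $x,y$ at one state. Let $I_k$ indicate that the hypotheses of Lemma A.2 hold with $b=b_j$ in episode $k$. Apply the first inequality to $y$, then Lemma A.2, then the second inequality to $x$. For all partial sums, we obtain
$$\sum_kI_k\frac{\mathbf 1\{y\text{ visited}\}}{\sqrt{n_y}}\le CZ\left(\ell+\sum_kI_k\frac{\mathbf 1\{x\text{ visited}\}}{\sqrt{n_x}}\right). \tag{5}$$
This holds for all $j,x,y$ except with probability $2(D+1)D^2\zeta\le\delta/4$. Assume it does.

Say that a pair $x$ at a state $s$ of step $h$ *starves* in the first episode that begins with $n_s>\Gamma_hn_x$. Call the value of $n_x$ at that time its *level*. Counts never decrease, so it suffices to show that every level is at least $b_*$.

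Suppose not. There are at most $D$ levels, so some interval $[b_{j+1},b_j)$ with $0\le j\le D$ contains none. Among the pairs with level below $b_j$, let $x$ be one that starves first, in episode $k^*$. Its level $n$ is below $b_{j+1}$. Before episode $k^*$, the counts are $b_j$-balanced and $n_s\le\Gamma n\le b_j/G^{SH+1}$.

At the start of episode $k^*$, some pair $y$ at $s$ has $n_y>\Gamma_hn/A$. Every earlier visit to $y$ made at a count of at least $U_h^2n$ has $I_k=1$. Summed over $k<k^*$, the left side of (5) is therefore at least
$$2\sqrt{\Gamma_hn/A}-2\sqrt{U_h^2n+1}\ge2(C_1Z\ell-1)\sqrt n.$$
The right side is at most $CZ(\ell+2\sqrt n)\le3CZ\ell\sqrt n$. Taking $C_1=2C+1$ gives a contradiction. ∎

We now compare two runs whose sequences differ in user $i$. Give the observer all actions before episode $i$ and the entire policy of episode $i$. These have the same law in both runs, and revealing them only helps the observer. Together with the later actions, they determine both empirical models. Primes refer to the second run. Set
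$$\theta=\beta^{-1/2}\ \text{ for reward neighbors},\qquad \theta=1\ \text{ for trajectory neighbors}.$$

**Lemma A.3.** Consider an episode $k>i$ in which the first run is $b_*$-balanced. For a partial trajectory $t=(s_1,a_1,\dots,s_h,a_h)$, let $p(t)$ and $p'(t)$ be the probabilities that each $a_j$ is greedy at $s_j$. There is a deterministic $1\le\Lambda=\tilde O(1)$ such that
$$p(t)\le e^{\kappa}p'(t)+\zeta,\qquad p'(t)\le e^{\kappa}p(t)+\zeta,\qquad\text{where }\kappa=\Lambda\theta\Big(\beta^{-1/2}+\sum_{j\le h}n_{s_j}^{-1/2}\Big).$$

*Proof.* The two models differ in one episode, so their counts differ by at most one and
$$|\hat r_y-\hat r'_y|\le2/n_y,\qquad \|\hat P_y-\hat P'_y\|_1\le4/n_y,\qquad |\sigma_y-\sigma'_y|\le\sigma_y/n_y.$$
The last two differences vanish for reward neighbors.

Let $O$ consist of all pairs at $s_1,\dots,s_h$ and all pairs with $n_y\ge b_*$. Given $\xi$, construct a noise vector $\xi'$ for the second run, backward from step $H$. For $y\notin O$, set $\xi'_y=\xi_y$. For $y\in O$, choose $\xi'_y$ so that $Q'(y)=Q(y)$. The greedy actions at $s_1,\dots,s_h$ then agree.

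Suppose $\|\xi\|_\infty\le Z$, so that $|V|\le H(1+Z\sqrt{\beta_k})$. We prove by backward induction that
$$|\mu'_y-\mu_y|\lesssim\frac{\theta\sqrt{\beta_k}}{n_y},\qquad |V'(u)-V(u)|\lesssim\frac{\theta\sqrt{\beta_k}}{n_u}. \tag{6}$$
Write
$$\mu'_y-\mu_y=(\hat r'_y-\hat r_y)+(\hat P'_y-\hat P_y)V+\hat P'_y(V'-V).$$
The first two terms obey the claimed bound directly. The third obeys it by induction, since $\hat P'_y(u)\le n'_u/n'_y\le4n_u/n_y$.

For the second bound in (6), only pairs $y\notin O$ at $u$ can have $Q'(y)\ne Q(y)$. For these pairs, $|Q'(y)-Q(y)|\lesssim\theta\sqrt{\beta_k}/n_y$, and balance gives $n_y\ge n_u/\Gamma$. This completes the induction.

It follows that $|\xi'_y-\xi_y|\lesssim\theta/\sqrt{n_y}$ on $O$. The map $\xi\mapsto\xi'$ is a triangular bijection that multiplies volume by $\prod_{y\in O}\sigma_y/\sigma'_y$. Moreover,
$$\sum_{y\in O}\left(\tfrac12\left|(\xi'_y)^2-\xi_y^2\right|+\Big|\log\frac{\sigma_y}{\sigma'_y}\Big|\right)\lesssim\theta\sum_{y\in O}n_y^{-1/2}\lesssim\theta\Big(\beta^{-1/2}+\sum_{j\le h}n_{s_j}^{-1/2}\Big).$$
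A change of variables gives $p'(t)\ge e^{-\kappa}(p(t)-\zeta)$. The reverse inequality follows in the same way with the same set $O$, because the counts in the two runs agree within a factor of two. ∎

**Lemma A.4.** Let $\mathbb P,\mathbb P'$ be laws of a finite sequence with positive conditional probabilities $q_j,q'_j$, and let $L_j=\log(q_j/q'_j)$. Suppose sets $\mathcal T_j$ and numbers $\kappa_j\ge0$, determined by the earlier outputs, satisfy
$$|L_j|\le\kappa_j\ \text{ on }\mathcal T_j,\qquad q'_j(\mathcal T_j^c)\le\kappa_j^2.$$
Suppose that, with $\mathbb P$-probability at least $1-\delta/2$, every output lies in its set $\mathcal T_j$ and $\sum_j\kappa_j^2\le v$. Then $\mathbb P(E)\le e^\varepsilon\mathbb P'(E)+\delta$ for all $E$, where $\varepsilon=2v+\sqrt{2v\log(2/\delta)}$.

*Proof.* Let $X_j=L_j\mathbf 1_{\mathcal T_j}$. If $\kappa_j\ge1$, its conditional mean is at most $\kappa_j^2$. Otherwise, the inequality $L\le1-e^{-L}+L^2$ for $|L|\le1$ bounds the mean by $q_j(\mathcal T_j)-q'_j(\mathcal T_j)+\kappa_j^2\le2\kappa_j^2$. By Hoeffding's lemma,
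$$\exp\sum_j\left(\lambda(X_j-2\kappa_j^2)-\lambda^2\kappa_j^2/2\right)$$
is a supermartingale for every $\lambda>0$. Markov's inequality with $\lambda=\sqrt{2\log(2/\delta)/v}$ gives $\mathbb P(\sum_jL_j>\varepsilon)\le\delta$, which implies the claim. ∎

**Proof of Theorem 4.2.** The first output is the information revealed through episode $i$, which has zero loss. Each later action is a separate output. The number $\kappa$ in Lemma A.3 is known before $a_h$ is drawn, and $\kappa\ge1/K\ge\gamma$.

Suppose the counts are $b_*$-balanced and every earlier action of the episode had conditional probability at least $\gamma$ in the first run. Take $\mathcal T_j=\{a:q_j(a)\ge\gamma\}$ and $\kappa_j=6\kappa$. On all other histories, take $\mathcal T_j=\emptyset$ and $\kappa_j=1$.

Let $t^-$ be the partial trajectory through step $h-1$, and let $t$ be its extension by action $a$.

- If $a\in\mathcal T_j$, then $\zeta\le\gamma p(t)$. Lemma A.3 gives $|\log(p/p')|\le\kappa+2\gamma\le3\kappa$ at both $t$ and $t^-$. Hence $|L_j|\le6\kappa$.
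- If $a\notin\mathcal T_j$ and $6\kappa<1$, then $p'(t)\le3\gamma p(t^-)$ and $p'(t^-)\ge p(t^-)/2$. Hence $q'_j(\mathcal T_j^c)\le6A\gamma\le\kappa_j^2$. If $6\kappa\ge1$, the bound $q'_j(\mathcal T_j^c)\le\kappa_j^2$ is automatic.

Balance fails with probability at most $\delta/4$. An action of conditional probability below $\gamma$ occurs with probability at most $KHA\gamma\le\delta/4$. Outside these events,
$$\sum_j\kappa_j^2\lesssim\theta^2\left(\frac K\beta+\sum_{k,h}\frac1{n_{s_h}}\right)\lesssim\frac{\theta^2K}\beta,$$
because each visit increments its state's count and $\beta\le K$. Lemma A.4 now applies with $v=\tilde O(K/\beta^2)$ for rewards and $v=\tilde O(K/\beta)$ for trajectories. ∎

### A.2 Lower Bound Proof

It suffices to treat $H=3$. For larger $H$, users ignore the first $H-3$ actions, and planning in the last three steps does not depend on the earlier steps.

We use a state $\mathsf d$ at step 1, states $\mathsf s,\mathsf o$ at step 2, and states $\mathsf u,\mathsf w,\mathsf f$ at step 3. Let $x=(\mathsf s,1)$. There are two types of users, and all unlisted rewards are zero.

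- A **suppressing user** moves from $\mathsf d$ to $\mathsf s$ under action 1, and to $\mathsf o$ otherwise. The pair $x$ leads to $\mathsf u$. Every other action at $\mathsf s$ pays $1/2$ and leads to $\mathsf w$. Every action at $\mathsf o$ leads to $\mathsf u$.
- A **promoting user** moves $\mathsf d\to\mathsf o\to\mathsf u$ whatever the actions, and pays $1$ at $\mathsf u$.

Let $M=\lfloor K/(20A+3)\rfloor$. The first $M$ users are suppressing and the rest are promoting. We divide the latter into $20AM$ *promotion* episodes, $M$ *settling* episodes and $M$ *probe* episodes, ignoring any remainder. After promotion, some pair at $\mathsf u$ has at least $20M$ visits and mean reward at least $20/21$. Let $\mathbb P'$ be the law of this run.

Let $m_0$ be a large constant, $k_0=A^3m_0$, and $1\le g\le\sqrt\beta$ an integer. Call users $k_0+1,\dots,k_0+g$ *hidden* and all others *visible*. Obtain $\mathbb P$ by changing the hidden users in one of two ways.

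- **Reward version.** They pay $1$ at $x$.
- **Trajectory version.** Here $g=1$, and the hidden user moves from $x$ to $\mathsf f$. We use this version only when $\beta$ exceeds a large constant.

**Lemma A.5.** Under the hypotheses of Theorem 4.3, there is an event $E$, determined by the visible actions, with $\mathbb P(E)\ge c$ and $\mathbb P'(E)\le Ce^{-\mathcal I}$. In the reward and trajectory versions, respectively,
$$\mathcal I=\frac{cg^2K}{\bar\beta^2\log K}\qquad\text{and}\qquad\mathcal I=\frac{cK}{\bar\beta\log K}.$$

*Proof.* We may assume $\mathcal I\ge1$, since otherwise the sure event works. Note that $\bar\beta\log K=o(K)$. Once $x$ has been visited,
$$Q(x)=V(\mathsf u)+\sigma_x\xi_x+J/N_x. \tag{7}$$
Here $J=0$ under $\mathbb P'$. In the reward version, $J$ is the number of hidden visits to $x$. In the trajectory version, $J=V(\mathsf f)-V(\mathsf u)$ after a hidden visit to $x$, and $J=0$ otherwise.

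**The opening.** While all counts are bounded by a constant, $Q/\sqrt{\beta_k}$ has density at least $c$ on $[0,1]^D$. Every policy then has probability at least $c$. So, with constant probability, each of the $A^3$ action sequences occurs $m_0$ times in the first $k_0$ episodes. Every pair at $\mathsf d,\mathsf s,\mathsf o,\mathsf u,\mathsf w$ then has at least $m_0$ visits. We analyze $\mathbb P$ conditionally on this opening.

**Lower bounds on the counts.** Call a pair other than $x$ *up* if its noise lies in $(0,1)$, and *down* if it lies in $(-1,0)$. If all these pairs are up or down, then $|J|/N_x\le6\sigma_x$. Each pattern below has probability at least $c$; unlisted pairs are down.

1. In episodes $k_0+1,\dots,k_0+2g$, we have $\sigma_x\ge c$. Let $(\mathsf d,1)$ and the pairs at $\mathsf u$ be up, and let $\xi_x>C$. Then $Q(x)>V(\mathsf u)+1/2$, $V(\mathsf u)>0$ and $V(\mathsf o)<V(\mathsf u)$. So $x$ is visited.
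2. In a suppressing episode, fix $a\ge2$ and any $a'$. Let $(\mathsf d,1),(\mathsf s,a),(\mathsf w,a')$ be up, and let $\xi_x<-7$. Then $Q(x)$ and $V(\mathsf o)$ are negative, so these three pairs are visited.
3. In a settling episode, fix $a\ge2$ and any $a'$. Let $(\mathsf d,a),(\mathsf o,a')$ and the pairs at $\mathsf u$ be up, and let $\xi_x<-7$. Then $V(\mathsf s)<V(\mathsf u)<V(\mathsf o)$, so $(\mathsf d,a)$ and $(\mathsf o,a')$ are visited.

A variable in $[0,g]$ with mean at least $cg$ is at least $cg/2$ with probability at least $c/2$. Applying this twice with pattern 1 shows that, with constant probability, the hidden block and the next $g$ visible users each make at least $cg$ visits to $x$.

By patterns 2 and 3 and Azuma's inequality, with probability $1-o(1)$, every pair other than $x$ at $\mathsf d,\mathsf s,\mathsf o,\mathsf w$ has at least $cK$ visible visits before probing.

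**An upper bound on the count of $x$.** Let $Z_0=3\sqrt{\log K}$ and $n_1=10^4\bar\beta Z_0^2$. With probability $1-o(1)$, all noise coordinates in the run are at most $Z_0$ in absolute value. A pair with count at least $n_1$ then has $|\sigma_y\xi_y|\le0.01$.

By pattern 2, with probability $1-o(1)$, the pairs $(\mathsf s,2)$ and $(\mathsf w,1)$ reach count $n_1$ within $Cn_1$ episodes. From then on, $V(\mathsf s)\ge0.48$. If $x$ and the greedy pair at $\mathsf u$ both have count at least $n_1$, then (7) gives $Q(x)\le0.03$. Thus each further visible visit to $x$ increments one of $A+1$ counts while it is below $n_1$. In total, $x$ has at most $Cn_1$ visible visits.

Let $\mathcal G$ be the event that the *visible* counts before probing satisfy
$$cg\le N_x\le C\bar\beta\log K,\qquad N_y\ge cK\quad\text{for all }y\ne x\text{ at }\mathsf d,\mathsf s,\mathsf o,\mathsf w.$$
Let $\mathcal G^+$ be $\mathcal G$ together with the opening and at least $cg$ hidden visits to $x$. We have shown that $\mathbb P(\mathcal G^+)\ge c$.

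**One probe episode.** Fix a visible history in $\mathcal G$ and any hidden actions, under either law. Then $\eta\triangleq\hat P_{\mathsf d,1}(\mathsf s)\ge c$. Define
$$W=\max_a\sigma_{\mathsf o,a}\xi_{\mathsf o,a}+\frac1\eta\Big(\max_{a\ge2}\sigma_{\mathsf d,a}\xi_{\mathsf d,a}-\sigma_{\mathsf d,1}\xi_{\mathsf d,1}\Big).$$
Action 1 is played at $\mathsf d$ exactly when $V(\mathsf s)>V(\mathsf u)+W$. If $\|\xi\|_\infty\le Z_0$, then $V(\mathsf u)+W\ge0.9$, while every pair at $\mathsf s$ other than $x$ has value at most $0.6$. By (7), the probability of action 1 is therefore
$$\mathbb E\,\Phi(X-W/\sigma_x)+O(K^{-4}),\qquad X\triangleq\frac J{N_x\sigma_x}, \tag{8}$$
where $X$ and $W$ are independent.

Let $\psi(t)=\mathbb E\,\Phi(t-W/\sigma_x)$, and let $F_k$ be the value of $\psi(0)$ computed from the visible data alone. Every noise coefficient in $W/\sigma_x$ is $O(\sqrt{n_x/K})$. Removing the hidden data changes it by a relative amount $O(g/n_x)$. Hence
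$$|\psi(0)-F_k|\le Cg/\sqrt{n_xK}. \tag{9}$$
Since $\mathbb E|W|/\sigma_x=o(1)$, we have $\psi'(0)\ge0.3$. Also $|\psi''|\le1/4$. Whenever $\mathbb EX\ge0$, Taylor's theorem gives
$$\mathbb E\psi(X)-\psi(0)\ge0.3\,\mathbb EX-\mathbb EX^2/8. \tag{10}$$

Now work under $\mathbb P$ on $\mathcal G^+$. In the reward version, $X$ is deterministic and $cg/\sqrt{\bar\beta n_x}\le X\le2/\sqrt{n_x}\le1$. So (10) is at least $cg/\sqrt{\bar\beta n_x}$.

In the trajectory version, $V(\mathsf f)$ is at least the maximum of two independent centered normals with variances $\beta_k$ and $\beta_k/2$. Hence $\mathbb EV(\mathsf f)\ge0.4\sqrt{\beta_k}$, while $\mathbb E|V(\mathsf u)|\le1+A\sqrt{\beta_k/m_0}$. For large $m_0$ and $\beta$, this gives $\mathbb EX\ge0.3/\sqrt{n_x}$. We also have $\mathbb EX^2\le C/n_x$ with $C$ independent of $m_0$. So, for large $m_0$, (10) is at least $c/\sqrt{n_x}$.

**The test.** In both versions, the errors in (8) and (9) are of smaller order than the gain in (10), because $\bar\beta=o(K)$. The visible count $\tilde n_x$ is within a constant factor of $n_x$ and is fixed during probing. Set $\Delta=cg/\sqrt{\bar\beta\tilde n_x}$ in the reward version and $\Delta=c/\sqrt{\tilde n_x}$ in the trajectory version. For a small enough $c$, the probability of action 1 in every probe episode is

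- at least $F_k+3\Delta$ under $\mathbb P$ on $\mathcal G^+$;
- at most $F_k+\Delta$ under $\mathbb P'$ on $\mathcal G$, whatever the hidden actions were.

Let $Y_k$ indicate that action 1 is played at $\mathsf d$, and define
$$E=\mathcal G\cap\Big\{\sum_{k\text{ probe}}(Y_k-F_k)\ge2M\Delta\Big\}.$$
On $\mathcal G$ we have $2M\Delta^2\ge\mathcal I$. The Azuma–Hoeffding inequality gives $\mathbb P'(E)\le e^{-\mathcal I}$ and $\mathbb P(E)\ge\mathbb P(\mathcal G^+)(1-e^{-\mathcal I})\ge c$. ∎

**Proof of Theorem 4.3.** Suppose RLSVI is $(\varepsilon,\delta)$-jointly private. Changing the hidden users one at a time and applying Lemma A.5 gives
$$c\le e^{g\varepsilon}\left(Ce^{-\mathcal I}\right)+\delta\sum_{j=0}^{g-1}e^{j\varepsilon}. \tag{11}$$
For rewards, write $\mathcal I=g^2\mathcal I_1$, where $\mathcal I_1=\tilde\Theta(K/\beta^2)$.

(1) If $\varepsilon\ge1$, take $g=1$. Then (11) gives $\varepsilon\ge\mathcal I_1-C$. Together with $\varepsilon\ge1$, this yields $\varepsilon\ge c(\mathcal I_1+\sqrt{\mathcal I_1})$.

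(2) If $\varepsilon<1$, take $g=\lfloor\min\{1/\varepsilon,\sqrt\beta\}\rfloor$. The last term of (11) is $o(1)$, so $g^2\mathcal I_1\le C$. Since $\beta\mathcal I_1\ge c\log K$, the minimum must be $1/\varepsilon$ for large $K$. Hence $\varepsilon\ge c\sqrt{\mathcal I_1}$ and $\mathcal I_1\le C$, which gives the same bound.

For trajectories, (11) with $g=1$ gives $\varepsilon\ge\mathcal I-C=\tilde\Omega(K/\beta)$, because $\mathcal I\to\infty$. If $\beta$ is below the constant required by the trajectory version, use $\varepsilon_{\rm traj}\ge\varepsilon_{\rm rew}$ instead. ∎

### A.3 Trade-off Proofs

**Lemma A.6.** For a constant schedule, the worst-case regret is at least $c\sqrt{K\min\{\beta,K\}}$. If $\beta\ge C\log K$, it is at most $C\sqrt{\beta K}\log K$.

*Proof. Lower bound.* Use one state per step. Action 1 at step $H$ pays $\Delta=\min\{1,\sqrt{\beta/K}\}$, and all other rewards are zero. Every $\sigma_y$ is at least $\Delta$. So action 1 loses whenever its noise is negative and the noise of action 2 exceeds one. Each episode has regret at least $c\Delta$.

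*Upper bound.* By Hoeffding's inequality and a union bound, with probability at least $1-1/K$, all pairs satisfy
$$|\hat r_y-r_y|+\|\hat P_y-P_y\|_1\le C\sqrt{\log K/n_y}$$
in all episodes, where $r,P$ describe the true MDP. Fix an episode in which this holds.

Let $V^\pi_\xi$ be the value of $\pi$ in the perturbed empirical model. Let $\Sigma(\pi)=\mathbb E_\pi\sum_h\sigma_{s_h,a_h}$, with the expectation taken in the true MDP. Telescoping gives
$$V^\pi_\xi(s_1)-V^\pi(s_1)=\mathbb E_\pi\sum_h\left[\hat r-r+(\hat P-P)V^\pi_\xi+\sigma\xi\right]_{s_h,a_h}.$$
If $\|\xi\|_\infty\le3\sqrt{\log K}$, then $|V^\pi_\xi|\le C\sqrt{\beta\log K}$. Hence, for every $\pi$,
$$|V^\pi_\xi(s_1)-V^\pi(s_1)|\le C\,\Sigma(\pi)\log K. \tag{12}$$

If $\xi\in[1,2]^D$ and $\beta\ge C\log K$, backward induction gives $Q\ge Q^\star$. This event has probability at least $c$, so it contains a noise vector whose greedy policy $\tilde\pi$ satisfies $\Sigma(\tilde\pi)\le\mathbb E_\xi\Sigma(\pi_k)/c$. By (12),
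$$V^{\tilde\pi}(s_1)\ge V^\star(s_1)-C\,\Sigma(\tilde\pi)\log K.$$
For the noise actually drawn, $V^{\pi_k}_\xi(s_1)\ge V^{\tilde\pi}_\xi(s_1)$. Applying (12) to both policies bounds the episode's expected regret by $C\,\mathbb E_\xi\Sigma(\pi_k)\log K+O(K^{-4})$. Finally, each visit increments a count, so $\mathbb E\sum_k\Sigma(\pi_k)\le2D\sqrt{\beta K}$. ∎

**Proof of Theorem 4.7.** For part 1, take $\beta=\sqrt K\log^CK$ with $C$ large. Theorem 4.2 gives $\varepsilon_{\rm rew}\le\varepsilon$, and Lemma A.6 gives regret $\tilde O(K^{3/4})$.

For parts 2 and 3, first suppose $\beta>K/\log^4K$. Then Lemma A.6 already gives regret $\tilde\Omega(K)$. Otherwise, Theorem 4.3 forces $\beta=\tilde\Omega(\sqrt K)$ for reward privacy and $\beta=\tilde\Omega(K)$ for trajectory privacy. The lower bound of Lemma A.6 completes the proof. ∎
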